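# Classical envelopes and sequential viscosity solutions for economic models governed by DDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite horizon optimal control problems for a scalar linear delay differential equation (DDE) whose delays, in the state and in the control, are arbitrary finite measures. The control lies between two state-dependent bounds, which are locally Lipschitz with linear growth, and the rewards are only continuous. Fabbri (2006) proved that the value function is a viscosity solution of a Hamilton-Jacobi-Bellman (HJB) equation in a Hilbert space, and left uniqueness open.

We prove that the value function is a uniform limit of classical supersolutions on the whole state space, and the pointwise supremum of classical subsolutions. All these functions belong to Fabbri's class of test functions. As a consequence, the value function is the only solution, among all real functions, once the viscosity inequalities are imposed along extremizing sequences. If they are imposed only at local extrema, as in the original definition, uniqueness fails for every choice of the data. We also obtain a necessary and sufficient verification theorem.

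**Key words:** viscosity solutions, delay in the control, comparison principle, verification theorem, vintage models.

## 1 Introduction

This work continues the study of Fabbri (2006), which applies dynamic programming to economic models governed by linear DDEs with delay in the control and with state/control constraints. The problem is rewritten there in the Hilbert space $M^2=\mathbb R\times L^2(-R,0)$. The main result (Theorem 5.9 there) is that the value function $V$ is a viscosity solution of the HJB equation. Whether the equation determines $V$ is left open (Remark 5.10 there).

We keep the same space, equation and test functions. The state is scalar, the horizon is finite, and our assumptions (Hypotheses 3.1–3.3) are weaker than Fabbri's. We prove the following.

1. For every $\varepsilon>0$ some test function $\varphi$ is a classical supersolution and satisfies $V\le\varphi\le V+\varepsilon$ on the *whole* of $[0,T]\times M^2$. Moreover $V$ is the pointwise supremum of the test functions that are classical subsolutions (Theorem 5.6).
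2. If the viscosity inequalities are required along extremizing sequences, then $V$ is a solution and comparison holds. The functions compared are arbitrary: no semicontinuity, weak continuity or growth condition is needed (Theorem 5.6).
3. With the original definition, uniqueness is false for all data. There are infinitely many solutions in every uniform neighborhood of $V$ (Theorem 5.8).
4. A single sequence of test functions decides the optimality of every admissible control from every initial datum (Theorem 6.1). This replaces Theorem 6.4 of Fabbri (2006), which is false as stated (Remark 6.2).

**On the notion of solution.** The gradient of a test function has to lie in the domain of an unbounded operator. A function may therefore be touched by no test function at all, and it is then a solution for a trivial reason. The usual remedy, due to Crandall and Lions (1990; 1991), adds radial test functions and asks for continuity of solutions in a weaker norm. Cosso et al. (2018) remark that no general uniqueness result is available without the radial term. We add no test functions. Instead we test also at extrema that are approached but not attained, in the manner of Feng and Kurtz (2006). By item 3, some change of definition is needed.

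**Earlier work.** The closest uniqueness theorem we know in $M^2$ is that of de Feo (2023). It treats stochastic infinite horizon problems with delays in the state and in the control. It uses the Crandall–Lions theory and a fixed control set, and the delays must have $L^2$ densities. Pointwise delays, such as the one in the vintage capital model, are excluded (Remark 2.1 there). Gozzi and Masiero (2023) allow measure delays in the control, but their mild solutions rely on smoothing by noise. Other notions of solution give uniqueness for evolution systems in Hilbert spaces (Tang and Zhou, 2026) and on spaces of paths (Gomoyunov and Plaksin, 2022). Gomoyunov (2024) treats Volterra equations whose kernel is continuous off the diagonal. Our problem has a Volterra form too, but a pointwise delay makes its kernel jump.

In finite dimensions, the representation of a value function by smooth verification functions is classical (Fleming and Vermes, 1989; Vinter, 1993); see also Bank and de Feo (2026). We know of no such result for the present problem.

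**The method and its sources.** Deducing uniqueness from the equality of two envelopes of classical solutions is the variant of Perron's method used by Ekren et al. (2014). Cosso et al. (2021) use finite dimensional approximations of a path-dependent value function for a related purpose. Our local approximation step adapts the shaking of coefficients of Krylov (2000).

The main new ingredient is Lemma 5.4. It provides cutoffs that are test functions, decrease along every admissible trajectory, and confine the state to a Hölder ball. With them the local approximations can be glued without losing the differential inequality. Their construction uses Kolmogorov's chaining and the locally finite sums familiar from smooth norms on $c_0$ (Deville et al., 1993). The Hölder balls play the part of the invariant compact sets of the path-dependent theory (Gomoyunov, 2024).

**Plan of the paper.** Section 2 recalls two models. Sections 3 and 4 set up the problem in delay form and in $M^2$. Section 5 contains the main results and Section 6 the verification theorem. The proofs are in Appendix A.

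## 2 Economic models

### 2.1 Vintage capital

In the AK model of Boucekkine et al. (2005), machines are scrapped at age $R$. Capital $y$ and investment $u$ satisfy
$$\dot y(s)=u(s)-u(s-R),\qquad 0\le u(s)\le \bar a\,y(s),$$
where $\bar a>0$ is the productivity. Capital stays nonnegative when past investment is nonnegative. The finite horizon version with elasticity parameter $0<\sigma<1$ fits our setting, with bounds $0$ and $\bar a y^+$ and running reward
$$e^{-\rho s}\,\frac{((\bar a y-u)^+)^{1-\sigma}}{1-\sigma}.$$
We do not treat the infinite horizon or the singular utilities with $\sigma\ge1$.

### 2.2 Advertising

In the deterministic version of the model of Gozzi and Marinelli (2004), $y$ is the goodwill and $u$ is the advertising expenditure. Forgetting produces a delay in the state, and the lagged effect of advertising produces a delay in the control. Our results apply when expenditure is capped by a budget, which may depend on time and on the goodwill. The rewards need not be concave.

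## 3 The problem

### 3.1 The state equation

Fix $R,T>0$ and write $y_s(\alpha)=y(s+\alpha)$ for $\alpha\in[-R,0]$. The state equation is
$$\dot y(s)=N(y_s)+B(u_s),\qquad s\in[t,T].\tag{1}$$
The initial data are $y(t)$ and the square integrable histories $y_t$ and $u_t$.

**Hypothesis 3.1.** $N$ and $B$ are continuous linear functionals on $C([-R,0])$.

Let $\mu_N,\mu_B$ be the representing measures and put $\kappa=\|N\|+\|B\|$. Define the kernels
$$n(r)=\int_{[-R,0]}\mathbf 1_{\{r\ge-\alpha\}}\,\mu_N(d\alpha),\qquad b(r)=\int_{[-R,0]}\mathbf 1_{\{r\ge-\alpha\}}\,\mu_B(d\alpha),\qquad r\in\mathbb R.$$
They are right continuous. By Fubini's theorem,
$$|n|+|b|\le\kappa,\qquad \int_{\mathbb R}\big(|n(r+\theta)-n(r)|+|b(r+\theta)-b(r)|\big)\,dr\le\kappa|\theta|.\tag{2}$$

### 3.2 The objective

We maximize
$$J=\int_t^TL(s,y(s),u(s))\,ds+h(y(T)).$$

**Hypothesis 3.2.** $L\colon[0,T]\times\mathbb R^2\to\mathbb R$ and $h\colon\mathbb R\to\mathbb R$ are continuous.

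### 3.3 The constraints

A control $u\in L^2(t,T)$ is *admissible* if
$$\Gamma_-(s,y(s))\le u(s)\le\Gamma_+(s,y(s))\quad\text{for a.e. }s.$$

**Hypothesis 3.3.** The functions $\Gamma_-\le\Gamma_+$ are continuous on $[0,T]\times\mathbb R$ and locally Lipschitz in $y$, uniformly in $t$. For some $c_0\ge1$ they satisfy $|\Gamma_\pm(t,y)|\le c_0(1+|y|)$.

We put $\gamma(t,y,a)=(1-a)\Gamma_-(t,y)+a\Gamma_+(t,y)$ for $a\in[0,1]$.

Hypotheses 3.1–3.3 are in force throughout. Fabbri (2006) assumes in addition that $L$ and $h$ are uniformly continuous, that $\Gamma_\pm$ do not depend on time, and that $\Gamma_-\le0\le\Gamma_+$.

### 3.4 Where the difficulties lie

In $M^2$ the delay in the control gives an unbounded control operator. Passing to a weaker norm makes that operator bounded, but then the present value of the state becomes an unbounded functional, and it enters $L$, $h$ and $\Gamma_\pm$. Finally, the squared norm of $M^2$ is not a test function, so it cannot be used to localize.

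## 4 The problem in a Hilbert space

We use the formulation of Vinter and Kwong (1981). Write $x=(x^0,x^1)\in M^2$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and let $Q=[0,T]\times M^2$. Let $A$ be the adjoint of the generator
$$D(A^*)=\{p\in M^2: p^1\in W^{1,2}(-R,0),\ p^1(0)=p^0\},\qquad A^*p=(N(p^1),(p^1)').$$
We give $D(A^*)$ the graph norm and write $Bp=B(p^1)$.

The following facts are in Chapter 4 of Bensoussan et al. (1992). For $x\in M^2$ and $u\in L^2(t,T)$, the equation $\dot x=Ax+B^*u$ has a unique weak solution starting from $x$. That is, there is a unique $x(\cdot)\in C([t,T];M^2)$ with
$$\langle p,x(s)\rangle=\langle p,x\rangle+\int_t^s\big(\langle A^*p,x(r)\rangle+u(r)Bp\big)\,dr\qquad\text{for all }p\in D(A^*).\tag{3}$$
The map $(x,u)\mapsto x(\cdot)$ is linear and continuous. When $x$ is the structural state associated with the initial data of (1), $y=x^0(\cdot)$ solves (1).

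For every $(t,x)\in Q$ we put $y=x^0(\cdot)$, denote the admissible controls by $\mathcal U_{t,x}$, and define
$$V(t,x)=\sup_{u\in\mathcal U_{t,x}}J(t,x,u).$$

**Notation 4.1.**

- $\mathrm{Test}$ is the set of $\varphi\in C^1(Q)$ with $\nabla\varphi\in C(Q;D(A^*))$. This is the class of Fabbri (2006, Definition 5.1).
- For $\varphi\in\mathrm{Test}$ and $u\in\mathbb R$,
$$\mathcal D^u\varphi=\partial_t\varphi+\langle A^*\nabla\varphi,x\rangle+uB\nabla\varphi .$$
The operator $\mathcal D^u$ obeys the product and chain rules.
- The *profile* of $x$ is $z_x(r)=x^0+\int_{-\min(r,R)}^0x^1(\alpha)\,d\alpha$, for $r\ge0$. It is constant for $r\ge R$, and
$$|z_x(r)|\le\sqrt{1+R}\,|x|,\qquad |z_x(r)-z_x(r')|\le|x|\,|r-r'|^{1/2}.\tag{4}$$
- $\mathcal K_K$ is the set of $x$ with $|z_x(r)|\le K$ and $|z_x(r)-z_x(r')|\le K|r-r'|^{1/4}$ for all $r,r'\ge0$.
- $\chi$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
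- For a compact interval $I$ of length $|I|>0$,
$$m_I(t,x)=\chi\Big(\frac{4(\min I-t)}{|I|}\Big)\frac1{|I|}\int_Iz_x(\sigma-t)\,d\sigma,$$
understood as $0$ for $t\ge\min I$. The first factor equals $1$ when $t\le\min I-|I|/2$.
- $n_I(t)=|I|^{-1}\int_In(\sigma-t)\,d\sigma$, and $b_I$ is defined likewise. Both are Lipschitz on $\mathbb R$.

**Lemma 4.2.** *We have $m_I\in\mathrm{Test}$. If $t\le\min I-|I|/2$, then*
$$\mathcal D^um_I(t,x)=n_I(t)x^0+b_I(t)u.\tag{5}$$

*Proof.* See Appendix A. □

We denote by $\mathrm{Cyl}$ the set of functions that, on $[0,T]$ times each ball of $M^2$, are $C^1$ functions of $t$ and of finitely many $m_I$. By Lemma 4.2, $\mathrm{Cyl}\subset\mathrm{Test}$.

**Lemma 4.3.** *Let $(t,x)\in Q$ and $s\in[t,T]$.*

*(i) For $u\in L^2(t,T)$ and $\varphi\in\mathrm{Test}$,*
$$\varphi(s,x(s))-\varphi(t,x)=\int_t^s\mathcal D^{u(r)}\varphi(r,x(r))\,dr.\tag{6}$$

*(ii) For $u\in L^2(t,T)$,*
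$$y(s)=z_x(s-t)+\int_t^s\big(n(s-r)y(r)+b(s-r)u(r)\big)\,dr.\tag{7}$$

*(iii) Each measurable $a\colon[t,T]\to[0,1]$ determines exactly one admissible control with $u(s)=\gamma(s,y(s),a(s))$, and all admissible controls arise in this way. The functions $y,u$ are bounded in terms of the data and $\sup|z_x|$. The payoff is continuous in $a$ for the $L^1$ norm.*

*Proof.* See Appendix A. □

Thus $V$ is finite. Concatenating admissible controls gives the usual two forms of Bellman's principle:
$$V(s,x(s))+\int_t^sL\,dr\le V(t,x)\qquad\text{for every }u\in\mathcal U_{t,x},\tag{8}$$
$$V(s,x(s))+\int_t^sL\,dr\ge V(t,x)-\varepsilon\qquad\text{if }u\text{ is }\varepsilon\text{-optimal}.\tag{9}$$
Here and below, $L$ under an integral is evaluated at $(r,y(r),u(r))$.

## 5 Viscosity solutions of the HJB equation

For $\varphi\in\mathrm{Test}$ define the continuous function
$$\mathcal H\varphi(t,x)=\max_{\Gamma_-(t,x^0)\le u\le\Gamma_+(t,x^0)}\big\{\mathcal D^u\varphi(t,x)+L(t,x^0,u)\big\}.$$
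The HJB equation is
$$\mathcal Hw=0\ \text{ in }[0,T)\times M^2,\qquad w(T,x)=h(x^0).\tag{10}$$

### 5.1 Definitions and preliminary lemmas

**Definition 5.1.** A function $\varphi\in\mathrm{Test}$ is a *classical supersolution* if $\mathcal H\varphi\le0$ on $Q$ and $\varphi(T,x)\ge h(x^0)$ for all $x$. It is a *classical subsolution* if both inequalities are reversed.

**Definition 5.2.** A function $w\in C(Q)$ with $w(T,x)=h(x^0)$ is a *local viscosity solution* if the following holds for every $\varphi\in\mathrm{Test}$. At every local maximum point of $w-\varphi$ with $t<T$ we have $\mathcal H\varphi\ge0$, and at every local minimum point with $t<T$ we have $\mathcal H\varphi\le0$.

This is Definition 5.4 of Fabbri (2006), where the names "subsolution" and "supersolution" are interchanged with respect to ours. The restriction $t<T$ is implicit in the proofs there. It is needed: otherwise, for $L=h=0$, the function $V=0$ would fail the test with $\varphi=t-T$.

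**Definition 5.3.** An arbitrary function $w\colon Q\to\mathbb R$ is a *sequential viscosity subsolution* if $w(T,x)\le h(x^0)$ for all $x$ and the following holds. Whenever $\varphi\in\mathrm{Test}$ and
$$\sup_Q(w-\varphi)>\sup_{x\in M^2}(w-\varphi)(T,x),$$
there are points $(t_k,x_k)\in[0,T)\times M^2$ such that
$$(w-\varphi)(t_k,x_k)\to\sup_Q(w-\varphi)\in(-\infty,+\infty],\qquad\liminf_k\mathcal H\varphi(t_k,x_k)\ge0.$$
A *sequential viscosity supersolution* is defined by reversing all inequalities and replacing $\sup$ by $\inf$ and $\liminf$ by $\limsup$. A *sequential viscosity solution* is both.

If the extremum is attained, a local viscosity solution meets this requirement with a constant sequence. The new information therefore comes only from extrema that are not attained.

**Lemma 5.4 (decreasing cutoffs).** *There are constants $c,C>0$ and functions $\pi_\lambda\in\mathrm{Cyl}$, $\lambda\ge1$, with values in $[0,1]$, such that:*

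*(a) $\pi_\lambda(t,x)=0$ if $|x|\le c\lambda$;*

*(b) if $\pi_\lambda(t,x)<1$, then $x\in\mathcal K_{C\lambda}$;*

*(c) $\mathcal D^u\pi_\lambda(t,x)\le0$ whenever $|u|\le c_0(1+|x^0|)$, with equality if $\pi_\lambda(t,x)=1$;*

*(d) $\pi_\lambda$ is nonincreasing in $\lambda$.*

*Proof.* See Appendix A. □

**Lemma 5.5 (approximation on Hölder balls).** *For all $K,\varepsilon>0$ there is $\varphi\in\mathrm{Cyl}$ such that*
$$|\varphi-V|\le\varepsilon\quad\text{and}\quad\mathcal H\varphi\le\varepsilon\qquad\text{on }[0,T]\times\mathcal K_K.$$

*Proof.* See Appendix A. □

### 5.2 Characterization of the value function

**Theorem 5.6.** *Assume Hypotheses 3.1–3.3.*

*(i) For every $\varepsilon>0$ there is a classical supersolution $\varphi\in\mathrm{Cyl}$ with*
$$V\le\varphi\le V+\varepsilon\qquad\text{on all of }Q.$$

*(ii) For every $\varepsilon>0$ and $(t_0,x_0)\in Q$ there is a classical subsolution $\psi\in\mathrm{Cyl}$ with $\psi\le V$ on $Q$ and $\psi(t_0,x_0)\ge V(t_0,x_0)-\varepsilon$.*

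*(iii) $V$ is continuous, and it is both a local and a sequential viscosity solution of (10).*

*(iv) If $w_1$ is a sequential viscosity subsolution and $w_2$ is a sequential viscosity supersolution, then $w_1\le V\le w_2$. In particular, $V$ is the only sequential viscosity solution among all functions $Q\to\mathbb R$.*

*(v) At every point of $Q$,*
$$\sup\{\psi:\psi\text{ classical subsolution}\}=V=\inf\{\varphi:\varphi\text{ classical supersolution}\}.$$

*Proof.* See Appendix A. □

By (i) and (ii), uniqueness holds for *any* notion of solution of (10) whose solutions lie between the classical subsolutions and the classical supersolutions.

**Remark 5.7.** Two restrictions in the theorem cannot be removed. In both examples $N=0$, $B=\delta_0$ and $L=0$.

(a) In Hypothesis 3.3, Lipschitz continuity cannot be replaced by Hölder continuity. Take $\Gamma_-=0$, $\Gamma_+=(y^+)^\beta$ with $0<\beta<1$, and $h(y)=y$. Then $V(0,0)>0$, while $V(0,(y,0))=y$ for $y<0$. So $V$ is discontinuous and (i) fails.

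(b) The approximation in (ii) cannot be made uniform. Take $\Gamma_\pm=\pm1$ and $h(y)=|y|$. At the states $(y,0)$ we have $V=|y|+T-t$, and a classical subsolution satisfies $\partial_t\psi+|\partial_y\psi|\ge0$. Suppose $|\psi-V|\le\varepsilon$. Then $\min_y\psi(t,(y,0))$ is attained in a fixed compact set, and $\partial_t\psi\ge0$ at every minimizer. The minimum is therefore nondecreasing in $t$, which forces $T\le2\varepsilon$.

### 5.3 Local viscosity solutions are never unique

**Theorem 5.8.** *Assume Hypotheses 3.1–3.3. For every $\varepsilon>0$ there are infinitely many weakly sequentially continuous local viscosity solutions $w$ of (10) with $|w-V|\le\varepsilon$ on $Q$.*

*Proof.* See Appendix A. □

The mechanism is easiest to see when $h=0$. The gradient of $w=(T-t)x^0$ lies outside $D(A^*)$ for $t<T$. Hence no test function touches $w$, and $w$ is a local viscosity solution whatever $N$, $B$, $L$ and $\Gamma_\pm$ are.

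## 6 Verification

For a classical supersolution $\varphi$ and $u\in\mathcal U_{t,x}$ put
$$G_\varphi(u)=\big[\varphi(T,x(T))-h(y(T))\big]-\int_t^T\big(\mathcal D^{u(r)}\varphi(r,x(r))+L\big)\,dr\ \ge0.$$

**Theorem 6.1.** *Assume Hypotheses 3.1–3.3.*

*(i) A control $u\in\mathcal U_{t,x}$ is optimal if and only if $\inf_\varphi G_\varphi(u)=0$, the infimum being taken over the classical supersolutions.*

*(ii) There is a sequence of classical supersolutions $\varphi_k\in\mathrm{Cyl}$ such that, for all $(t,x)\in Q$ and all $u\in\mathcal U_{t,x}$,*
$$\Big|V(t,x)-J(t,x,u)+\int_t^T\big(\mathcal D^{u(r)}\varphi_k(r,x(r))+L\big)\,dr\Big|\le\frac1k.$$
*In particular, $u$ is optimal if and only if the integral tends to $0$.*

*Proof.* See Appendix A. □

**Remark 6.2.** Theorem 6.4 of Fabbri (2006) concerns pairs $(q(s),p(s))$ that are, for a.e. $s$, the derivatives of a test function touching $V$ from below at $(s,x(s))$. It asserts that $u$ is optimal if
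$$\int_t^T\big(q+\langle A^*p,x\rangle+uBp+L\big)\,ds\ge0.$$
The proof uses a lemma of Yong and Zhou (1999), which Federico et al. (2009, Remark 3.5) disproved by means of the Cantor function. The same function disproves the theorem itself.

Take $T=1$, $N=0$, $B=\delta_0$, $\Gamma_-=0$, $\Gamma_+=1$ and $L=0$. Let $h$ be the Cantor function, extended by constants. Then $V(t,x)=h(z_x(1-t)+1-t)$. The control $u=0$ from $(0,0)$ gives $x(s)=0$. For a.e. $s$ the function $V$ is constant near $(s,0)$, so the condition holds with $q=0$ and $p=0$. Yet $J(0,0,u)=0<1=V(0,0)$.

## A Appendix: Proofs

**Proof of Lemma 4.2.** For $t<\min I$, the average of $z_x(\cdot-t)$ over $I$ equals $\langle p(t),x\rangle$, where
$$p^0(t)=1,\qquad p^1(t)(\alpha)=\frac{|I\cap[t-\alpha,\infty)|}{|I|}.$$
We have $p^1(t)(0)=1$ and
$$\partial_\alpha p^1=|I|^{-1}\mathbf 1_I(t-\alpha)=-\partial_tp^1.$$
This function is continuous in $t$ with values in $L^2(-R,0)$. Hence $p$ is continuous into $D(A^*)$ and $C^1$ into $M^2$.

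By Fubini's theorem, $N(p^1(t))=n_I(t)$ and $B(p^1(t))=b_I(t)$. In $\mathcal D^u\langle p(t),x\rangle$ the two terms containing $x^1$ cancel, leaving $n_I(t)x^0+b_I(t)u$. The time factor in $m_I$ vanishes for $t\ge\min I-|I|/4$. For $t\le\min I-|I|/2$ it equals $1$ and has zero derivative. □

**Proof of Lemma 4.3.** (i) Take a partition $(s_i)$ of $[t,s]$. By the mean value theorem and (3), the increment of $\varphi(r,x(r))$ on $[s_i,s_{i+1}]$ is
$$\int_{s_i}^{s_{i+1}}\big(\partial_t\varphi(P_i)+\langle A^*\nabla\varphi(P_i),x(r)\rangle+u(r)B\nabla\varphi(P_i)\big)\,dr,$$
where $P_i$ lies on the segment joining $(s_i,x(s_i))$ to $(s_{i+1},x(s_{i+1}))$. The graph of $x(\cdot)$ is compact, and $(\partial_t\varphi,\nabla\varphi)$ is continuous into $\mathbb R\times D(A^*)$. Summing and letting the mesh tend to $0$ gives (6).

(ii) Apply (5) and (6) with $I=[s+\varepsilon,s+2\varepsilon]$, and let $\varepsilon\to0$. The kernels are bounded and right continuous, so (7) follows.

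(iii) Insert $u=\gamma(r,y,a)$ in (7). The kernels are bounded, and $\gamma$ is locally Lipschitz in $y$ with linear growth. The contraction principle and Gronwall's lemma give a unique continuous solution, with the stated bound. For the resulting $u$, the linear equation (7) has only one solution. That solution is therefore $x^0(\cdot)$, and $u$ is admissible.

Conversely, for an admissible $u$ take $a=(u-\Gamma_-)/(\Gamma_+-\Gamma_-)$, with $a=0$ where the denominator vanishes.

If $a_k\to a$ in $L^1$, Gronwall's lemma gives $y_k\to y$ uniformly. Then $u_k\to u$ boundedly and in measure, and the payoffs converge. □

**Proof of Lemma 5.4.**

*Step 1: chaining.* Dyadic intervals are those of the form $[j2^{-\ell},(j+1)2^{-\ell}]$. Put $I^+=I+|I|$, and say that $I$ is *ahead of* $t$ if $\min I\ge t+|I|$.

Let $\delta_0\le1$ be a power of $2$. Let $\zeta$ be continuous on $[t,\infty)$, and write $\zeta_I$ for its average over $I$. Suppose that
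$$|\zeta_I-\zeta_{I^+}|\le2\lambda|I|^{1/4}\quad\text{for all dyadic }I\text{ ahead of }t\text{ with }|I|\le\delta_0.\tag{11}$$
For $\sigma\ge t$ and a power of two $\delta\le\delta_0$, let $I(\sigma,\delta)$ be the dyadic interval of length $\delta$ whose left endpoint lies in $[\sigma+\delta,\sigma+2\delta)$.

Each half of $I(\sigma,\delta)$ is reached from $I(\sigma,\delta/2)$ by at most three steps $I\mapsto I^+$, through intervals ahead of $t$. Hence
$$|\zeta_{I(\sigma,\delta)}-\zeta_{I(\sigma,\delta/2)}|\le6\lambda(\delta/2)^{1/4}.$$
Summing over the scales and using the continuity of $\zeta$, we get
$$|\zeta(\sigma)-\zeta_{I(\sigma,\delta)}|\le32\lambda\delta^{1/4}.\tag{12}$$
If $\delta/2<|\sigma-\sigma'|\le\delta$, the intervals $I(\sigma,\delta)$ and $I(\sigma',\delta)$ are equal or adjacent. So (11) and (12) give
$$|\zeta(\sigma)-\zeta(\sigma')|\le80\lambda|\sigma-\sigma'|^{1/4}\qquad\text{for }|\sigma-\sigma'|\le\delta_0.\tag{13}$$

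*Step 2: construction.* Put
$$\nu=35c_0\kappa,\qquad M=35c_0e^{\nu T},$$
and fix $\delta_0$ so small that $M\kappa\delta_0^{3/4}\le1/2$. Let $\mathcal I$ be the family of dyadic intervals with $|I|\le\delta_0$ and $0\le\min I\le T+R+2$. It has finitely many members of each length.

For $I\in\mathcal I$ define
$$\beta_I(t)=\chi\Big(\frac{2(\min I-t)}{|I|}\Big),\qquad e_I=|n_I-n_{I^+}|+|b_I-b_{I^+}|,\qquad E_I(t)=\int_t^\infty e_I(r)\,dr.$$
The function $\beta_I$ is nonincreasing. It equals $1$ when $I$ is ahead of $t$, and it vanishes for $t\ge\min I-|I|/2$. By (2), $0\le E_I\le\kappa|I|$, so
$$0\le M|I|^{-1/4}E_I\le1/2.\tag{14}$$
Now put
$$g_I^\pm=|I|^{-1/4}\Big(\pm\frac{m_I-m_{I^+}}\lambda+ME_I\Big),\qquad k_I^\pm=\pm\frac{e^{-\nu t}m_I}\lambda,$$
$$\Lambda=\sum_{I\in\mathcal I,\ \pm}\beta_I\,\chi(g_I^\pm)+\sum_{I\in\mathcal I,\ |I|=\delta_0,\ \pm}\beta_I\,\chi(k_I^\pm),\qquad\pi_\lambda=\chi(1+\Lambda).$$
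Where $\beta_I\ne0$, (4) and (14) give
$$g_I^\pm\le\frac{|I|^{1/4}|x|}\lambda+\frac12,\qquad k_I^\pm\le\frac{\sqrt{1+R}\,|x|}\lambda.$$
So only finitely many terms of $\Lambda$ are nonzero on each ball, and $\pi_\lambda\in\mathrm{Cyl}$. All terms vanish if $|x|\le\lambda/(2\sqrt{1+R})$. This proves (a).

By (14), $\chi(g_I^\pm)$ can be nonzero only if $\pm(m_I-m_{I^+})>0$, and then $g_I^\pm$ decreases as $\lambda$ increases. Likewise $\chi(k_I^\pm)$ is nonincreasing in $\lambda$. This proves (d).

*Step 3: proof of (b).* Let $\pi_\lambda(t,x)<1$, so that $\Lambda(t,x)<1$. Put $\zeta(\sigma)=z_x(\sigma-t)$.

For $I\in\mathcal I$ ahead of $t$ we have $\beta_I(t)=1$, and hence $g_I^\pm<2$. Since $E_I\ge0$, the inequality in (11) holds for such $I$. It is trivial when $\min I>T+R+2$, because $\zeta$ is constant on $[t+R,\infty)$. Thus (11)–(13) hold.

In the same way, $|\zeta_I|\le2\lambda e^{\nu t}$ for $I\in\mathcal I$ of length $\delta_0$ ahead of $t$. This applies to $I(\sigma,\delta_0)$ for every $\sigma\in[t,t+R]$. By (12),
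$$\sup|z_x|\le34\lambda e^{\nu t}.\tag{15}$$
Inequalities (13) and (15) give (b), with $C$ independent of $\lambda$.

*Step 4: proof of (c).* We have $\mathcal D^u\pi_\lambda=\chi'(1+\Lambda)\,\mathcal D^u\Lambda$. If $\pi_\lambda=1$, the first factor is zero.

Otherwise (15) holds, and therefore
$$\max(|x^0|,|u|)\le35c_0\lambda e^{\nu t}\le M\lambda.$$
Where $\beta_I\ne0$, formula (5) applies to both $I$ and $I^+$. It gives
$$\mathcal D^ug_I^\pm\le|I|^{-1/4}\Big(e_I\,\frac{\max(|x^0|,|u|)}\lambda-Me_I\Big)\le0,$$
$$\mathcal D^uk_I^\pm\le35c_0\kappa-\nu k_I^\pm=\nu(1-k_I^\pm).$$
The last expression is nonpositive wherever $\chi'(k_I^\pm)\neq0$. Since also $\beta_I'\le0$ and $\chi,\chi'\ge0$, every term of $\mathcal D^u\Lambda$ is nonpositive. □

**Proof of Lemma 5.5.**

*Step 1: a finite dimensional problem.* Extend $L$ and $\Gamma_\pm$ to negative times by their values at $t=0$. For $\delta\in(0,1)$ put
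$$j(s)=\lfloor s/\delta\rfloor,\qquad I_j=[(j+2)\delta,(j+3)\delta],\qquad\eta=K(3\delta)^{1/4}+2\delta.$$
Note that
$$I_{j(s)}\subset[s+\delta,s+3\delta].\tag{16}$$
Consider vectors $\xi=(\xi_j)_{-1\le j\le j(T)}$, with the maximum norm, and define
$$m(t,x)=(m_{I_j}(t,x))_j,\qquad f(s,y,u)=\big(n_{I_j}(s)y+b_{I_j}(s)u\big)_j.$$
For $t\in[-\delta,T]$ and measurable controls $(a,e)\colon[t,T]\to[0,1]\times[-\eta,\eta]$, consider the system
$$\dot\xi(s)=f(s,\hat y(s),\hat u(s)),\qquad\hat y(s)=\xi_{j(s)}(s)+e(s),\qquad\hat u(s)=\gamma(s,\hat y(s),a(s)),\tag{17}$$
with $\xi(t)=\xi$. Let $v(t,\xi)$ be the supremum over $(a,e)$ of
$$\int_t^TL(s,\hat y(s),\hat u(s))\,ds+h\big(\xi_{j(T)}(T)\big).$$
The right-hand side of (17) is locally Lipschitz in $\xi$ with linear growth, uniformly in $(s,a,e)$. The running reward is locally bounded and locally uniformly continuous in $\xi$, with the same uniformity. Hence $v$ is finite and continuous and satisfies Bellman's principle. By construction,
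$$v(t,\cdot)\text{ does not depend on the coordinates }\xi_j\text{ with }j<j(t).\tag{18}$$

*Step 2: $v$ is close to $V$.* Let $t\in[0,T]$, $x\in\mathcal K_K$ and $|\xi-m(t,x)|\le\delta$. Take any controls $(a,e)$, and let $(y,u)$ be the admissible pair from $(t,x)$ determined by the same $a$. From (17),
$$\hat y(s)=\xi_{j(s)}+e(s)+\int_t^s\big(n_{I_{j(s)}}(r)\hat y(r)+b_{I_{j(s)}}(r)\hat u(r)\big)\,dr.$$
By Gronwall's lemma, $y,u,\hat y,\hat u$ are bounded by a constant depending only on $K$ and the data. By (16) and (2),
$$|\xi_{j(s)}+e(s)-z_x(s-t)|\le2\eta,$$
$$\int_t^s\big(|n_{I_{j(s)}}(r)-n(s-r)|+|b_{I_{j(s)}}(r)-b(s-r)|\big)\,dr\le3\kappa\delta.$$
Subtract (7) and use the local Lipschitz continuity of $\gamma$ and Gronwall's lemma. This gives
$$\sup|\hat y-y|+\sup|\hat u-u|+|\xi_{j(T)}(T)-y(T)|\le C_K\delta^{1/4},$$
with $C_K$ independent of $\delta,t,x,a,e$.

The functions $L$ and $h$ are uniformly continuous on compact sets. We can therefore fix $\delta$ so small that
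$$|v(t,\xi)-V(t,x)|\le\varepsilon/2\quad\text{whenever }t\in[0,T],\ x\in\mathcal K_K,\ |\xi-m(t,x)|\le\delta.\tag{19}$$

*Step 3: smoothing in $\xi$.* Let $\rho$ be a smooth probability density supported in $\{|\xi'|\le\delta\}$, and put
$$\bar v(t,\xi)=\int v(t,\xi+\xi')\rho(\xi')\,d\xi'.$$
This function is continuous. It is Lipschitz in $\xi$ on bounded sets, uniformly in $t$.

Fix $t\in[0,T]$, $x\in\mathcal K_K$ and $a\in[0,1]$. Write $y=x^0$, $u=\gamma(t,y,a)$ and $\xi=m(t,x)$. Let
$$0<\theta\le\tau<\delta/2,\qquad\theta\kappa c_0(1+K)\le\delta,\qquad t'=t-\tau.$$
For $s\in[t',t'+\theta]$, (16) gives $I_{j(s)}\subset[t+\delta/2,t+3\delta]$. Hence $|\xi_{j(s)}-y|\le K(3\delta)^{1/4}$. Consequently, for $|\xi'|\le\delta$, the $j(s)$-th coordinate of the curve
$$s\mapsto\xi+\xi'+\int_{t'}^sf(r,y,\gamma(r,y,a))\,dr$$
stays within $\eta$ of $y$. This curve is therefore a trajectory of (17) on $[t',t'+\theta]$, with $\hat y\equiv y$.

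Apply Bellman's principle to it and integrate against $\rho$. We obtain
$$\bar v(t',\xi)\ge\int_{t'}^{t'+\theta}L(r,y,\gamma(r,y,a))\,dr+\bar v\Big(t'+\theta,\ \xi+\int_{t'}^{t'+\theta}f(r,y,\gamma(r,y,a))\,dr\Big).$$
All the times $r$ lie in $[t-\tau,t]$. Replacing $r$ by $t$ in the two integrands gives
$$\bar v\big(t-\tau+\theta,\ \xi+\theta f(t,y,u)\big)-\bar v(t-\tau,\xi)+\theta L(t,y,u)\le\theta\,\omega(\tau).\tag{20}$$
Here $\omega$ is a nondecreasing modulus of continuity, independent of $t,x,a,\theta$.

*Step 4: smoothing in time.* Let $0<\tau_0<\delta/4$, and let $\rho_1$ be a smooth probability density supported in $[\tau_0,2\tau_0]$. The function
$$F(t,\xi)=\int\bar v(t-\tau,\xi)\rho_1(\tau)\,d\tau$$
is smooth for $-\delta/2<t<T+\tau_0$. Integrate (20) against $\rho_1$, divide by $\theta$, and let $\theta\to0$. At $\xi=m(t,x)$ we get
$$\partial_tF(t,\xi)+\nabla_\xi F(t,\xi)\cdot f(t,y,u)+L(t,y,u)\le\omega(2\tau_0).\tag{21}$$

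Put $\varphi(t,x)=F(t,m(t,x))$, so that $\varphi\in\mathrm{Cyl}$. By (18), $F(t,\cdot)$ depends only on the coordinates $j\ge j(t-\delta/2)$. For these, $t\le\min I_j-\delta/2$, so (5) applies. The left-hand side of (21) is thus $\mathcal D^u\varphi(t,x)+L(t,x^0,u)$. Since $a$ was arbitrary, $\mathcal H\varphi\le\omega(2\tau_0)$ on $[0,T]\times\mathcal K_K$.

Finally, choose $\tau_0$ so small that $\omega(2\tau_0)\le\varepsilon$ and $|F-\bar v|\le\varepsilon/2$ on $[0,T]\times\{|\xi|\le K\}$. Since $|m(t,x)|\le K$ for $x\in\mathcal K_K$, (19) gives $|\varphi-V|\le\varepsilon$ on $[0,T]\times\mathcal K_K$. □

**Proof of Theorem 5.6.**

*(i)* Let $\pi_k$, for integers $k\ge1$, be the cutoffs of Lemma 5.4, and put $\pi_0=1$. Let
$$S_k=[0,T]\times\mathcal K_{Ck},\qquad\varepsilon_k=\varepsilon(1-2^{-k}).$$
Apply Lemma 5.5 on $S_k$ with accuracy $\varepsilon'=(\varepsilon_{k+1}-\varepsilon_k)/(2+T)$, and add $\varepsilon_k+\varepsilon'(1+T-t)$ to the function it provides. We obtain $\varphi_k\in\mathrm{Cyl}$ with
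$$\mathcal H\varphi_k\le0,\qquad V+\varepsilon_k\le\varphi_k\le V+\varepsilon_{k+1}\qquad\text{on }S_k.\tag{22}$$
Define
$$\varphi=\sum_{k\ge1}(\pi_{k-1}-\pi_k)\,\varphi_k.$$
By Lemma 5.4 (a) and (d), the sum is finite on each ball, and the weights are nonnegative with sum $1$. In particular $\varphi\in\mathrm{Cyl}$. The $k$-th weight is nonzero only where $\pi_k<1$, and hence only on $S_k$. So $V\le\varphi\le V+\varepsilon$ on $Q$, and $\varphi(T,x)\ge h(x^0)$.

For $\Gamma_-(t,x^0)\le u\le\Gamma_+(t,x^0)$, the product rule and a summation by parts give
$$\mathcal D^u\varphi+L=\sum_{k\ge1}(\pi_{k-1}-\pi_k)(\mathcal D^u\varphi_k+L)+\sum_{k\ge1}(\varphi_{k+1}-\varphi_k)\,\mathcal D^u\pi_k.$$
The first sum is nonpositive by (22). In the second, $\mathcal D^u\pi_k\le0$, and it is nonzero only on $S_k\subset S_{k+1}$. There $\varphi_{k+1}\ge V+\varepsilon_{k+1}\ge\varphi_k$. The second sum is thus nonpositive too, and $\mathcal H\varphi\le0$ on $Q$.

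*(ii)* For continuous $a\colon[0,T]\to[0,1]$, let $W(t,x)\le V(t,x)$ be the payoff of the rule $u=\gamma(s,y,a(s))$. By Lemma 4.3 (iii), we can choose $a$ so that $W(t_0,x_0)\ge V(t_0,x_0)-\varepsilon/2$.

Consider the problem with rewards $-L$ and $-h$ in which both bounds equal $\gamma(t,y,a(t))$. It satisfies Hypotheses 3.1–3.3, and its value function is $-W$. Apply (i) to it with accuracy $\varepsilon/2$, and change the sign. We obtain $\psi\in\mathrm{Cyl}$ with
$$W-\varepsilon/2\le\psi\le W,\qquad\mathcal D^u\psi+L(t,x^0,u)\ge0\quad\text{for }u=\gamma(t,x^0,a(t)).$$
This $u$ satisfies the original constraints. Hence $\mathcal H\psi\ge0$, and $\psi$ has all the required properties.

*(iii)* By (i), $V$ is a uniform limit of continuous functions. Clearly $V(T,x)=h(x^0)$. Fix $\varphi\in\mathrm{Test}$ and put $\Phi=V-\varphi$. From (6), (8) and (9),
$$\Phi(s,x(s))\le\Phi(t,x)-\int_t^s(\mathcal D^u\varphi+L)\,dr\qquad\text{for every admissible }u,\tag{23}$$
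$$\Phi(s,x(s))\ge\Phi(t,x)-\varepsilon-\int_t^s\mathcal H\varphi(r,x(r))\,dr\qquad\text{for }\varepsilon\text{-optimal }u.\tag{24}$$

*Local minima.* Suppose that $t<T$ and $\mathcal H\varphi(t,x)>0$. Use the constant parameter $a$ that attains the maximum in $\mathcal H\varphi(t,x)$. The integrand in (23) is then continuous, and positive at $r=t$. So
$$\Phi(s,x(s))<\Phi(t,x)\quad\text{for all }s>t\text{ close to }t.\tag{25}$$
In particular, $(t,x)$ is not a local minimum point.

*Local maxima.* Suppose that $(t,x)$ is a local maximum point with $t<T$ and $\mathcal H\varphi(t,x)<0$. On some neighborhood of $(t,x)$ we have $\Phi\le\Phi(t,x)$ and $\mathcal H\varphi\le-c_1<0$. Admissible controls are uniformly bounded, and the trajectory depends continuously on $u\mathbf 1_{[t,s]}\in L^2$. Hence there is $s>t$ such that all admissible trajectories remain in that neighborhood on $[t,s]$. Now (24) with $\varepsilon<c_1(s-t)$ is a contradiction. Thus $V$ is a local viscosity solution.

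*Maximizing sequences.* Let $\sup_x\Phi(T,x)<\ell<\sup_Q\Phi$. We claim that $\mathcal H\varphi>0$ somewhere in $\{\Phi>\ell\}$.

Suppose not. Choose $\varepsilon>0$ and $(t,x)$ with $\Phi(t,x)>\ell+\varepsilon$, and take an $\varepsilon$-optimal control. Since $\Phi(T,x(T))<\ell$, there is a first time $s$ with $\Phi(s,x(s))=\ell$. On $[t,s)$ we have $\mathcal H\varphi\le0$ along the trajectory, so (24) gives $\Phi(s,x(s))>\ell$. This contradiction proves the claim. Letting $\ell\uparrow\sup_Q\Phi$ gives the sequence required in Definition 5.3.

*Minimizing sequences.* Let $\inf_Q\Phi<\ell<\inf_x\Phi(T,x)$. We claim that $\mathcal H\varphi\le0$ somewhere in $\{\Phi<\ell\}$.

Suppose not, and choose $(t,x)$ with $\Phi(t,x)<\ell$. Consider the pairs $(s,u)$ in which $u$ is admissible on $[t,s]$ and $\Phi(s,x(s))\le\Phi(t,x)$. Order them by extension. Every chain has an upper bound: its controls define a bounded admissible control up to the supremum of its times, and the inequality passes to the limit by continuity.

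By Zorn's lemma there is a maximal pair $(s,u)$. Since $\Phi(s,x(s))<\ell$, we have $s<T$ and $\mathcal H\varphi(s,x(s))>0$. Then (25) extends the pair, a contradiction. Letting $\ell\downarrow\inf_Q\Phi$ gives the required sequence.

*(iv) and (v).* Let $w_1$ be a sequential subsolution and $\varphi$ any classical supersolution. Put $\varphi_\varepsilon=\varphi+\varepsilon(T-t)$. Then $\mathcal H\varphi_\varepsilon\le-\varepsilon$ on $Q$, and $w_1-\varphi_\varepsilon\le0$ at time $T$.

If $\sup_Q(w_1-\varphi_\varepsilon)>0$, Definition 5.3 would give a sequence with $\liminf\mathcal H\varphi_\varepsilon\ge0$, which is impossible. So $w_1\le\varphi_\varepsilon$ for all $\varepsilon>0$, and $w_1\le\varphi$. Symmetrically, $w_2\ge\psi$ for every classical subsolution $\psi$.

Together with (i) and (ii), these inequalities give (iv). Applied to $w_1=w_2=V$, they give (v). □

**Proof of Theorem 5.8.** Let $(\vartheta_i)_{i\ge1}$ be a smooth, locally finite partition of unity on $[0,T)$, each $\vartheta_i$ having compact support in $[0,T)$. By Theorem 5.6 (i), choose $\varphi_i\in\mathrm{Cyl}$ with $|\varphi_i-V|\le\varepsilon2^{-i}$. For $0<c_1\le\varepsilon/(4T)$ put
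$$w(t,x)=\sum_i\vartheta_i(t)\varphi_i(t,x)+c_1(T-t)\arctan x^0\quad(t<T),\qquad w(T,x)=h(x^0).$$
Then $|w-V|\le\varepsilon$, and $\sup_x|w(t,x)-V(t,x)|\to0$ as $t\to T$.

Functions in $\mathrm{Cyl}$ are weakly sequentially continuous. So is their uniform limit $V$, and therefore so is $w$.

For $t<T$, the gradient $\nabla w(t,x)$ is the sum of an element of $D(A^*)$ and a nonzero multiple of $(1,0)$. Since $(1,0)\notin D(A^*)$, we have $\nabla w(t,x)\notin D(A^*)$. At a local extremum of $w-\varphi$ with $\varphi\in\mathrm{Test}$ we would have $\nabla w=\nabla\varphi\in D(A^*)$. There are therefore no such extrema with $t<T$, and $w$ is a local viscosity solution. Different values of $c_1$ give different solutions. □

**Proof of Theorem 6.1.** By (6), $G_\varphi(u)=\varphi(t,x)-J(t,x,u)$. Theorem 5.6 (v) then gives
$$\inf_\varphi G_\varphi(u)=V(t,x)-J(t,x,u),$$
which proves (i).

For (ii), take $\varphi_k$ from Theorem 5.6 (i) with $\varepsilon=1/k$. By (6), the quantity inside the absolute value equals
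$$(\varphi_k-V)(T,x(T))-(\varphi_k-V)(t,x).$$
This is a difference of two numbers in $[0,1/k]$. □
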